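\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{A Distributed Solver for Linear Systems Beyond Generalised Diagonal Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a parameter-free message-passing solver for sparse, invertible and possibly nonsymmetric linear systems. It sends five scalars per message and is analysed in exact arithmetic. On an acyclic graph of diameter $d$, it solves every invertible system in $d$ iterations. On a loopy graph, it converges exponentially whenever the matrix is tree-nonsingular, meaning that its unwrapped version has no nonzero bounded null vector. This condition is strictly weaker than generalised diagonal dominance. It is also necessary for any local algorithm to converge in the maximum norm uniformly over the finite covers of the graph. Under this condition, the error at every node and iteration is within a matrix-dependent constant factor of the least worst-case error attainable on these covers. A safeguard based on a classical gradient iteration extends convergence, though not the rate guarantee, to all invertible matrices.
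\end{abstract}

\section{Introduction}

Estimation and control over networks often lead to a linear system $Ax=b$ in which each node owns one equation and one unknown. A distributed solver lets each node find its own unknown by talking to its neighbours, with computation and storage proportional to their number.

Cai, Zhang and Fu \cite{CZF} obtained such a solver by extending Gaussian belief propagation (BP) \cite{Weiss,MJW} to nonsymmetric matrices. We call it the {\em BP solver}. For a generalised diagonally dominant matrix, they proved that it is exact after $d$ iterations on an acyclic graph of diameter $d$, and that it converges on a loopy graph. They asked for weaker conditions and for the exact rate. Fanaskov \cite{Fanaskov} obtained the same convergence condition. Under this condition, Zhang, Cai and Fu \cite{ZCF} later bounded the rate by the spectral radius of the absolute Jacobi matrix, and more finely by loop gains. Without dominance, the BP solver can divide by zero on a path with three nodes and can diverge on a well-conditioned ring (Section~\ref{sec:ex}).

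In this paper we strengthen both guarantees of \cite{CZF} by modifying the solver, at the same order of cost per iteration. The BP solver solves the equations of a finite unwrapped tree after setting the unknowns beyond the last equations to zero. Our solver leaves these unknowns free and selects the solution of least Euclidean norm. We prove the following, in exact arithmetic.
\begin{itemize}
\item On an acyclic graph, the solver is exact after $d$ iterations for every invertible $A$ (Theorem~\ref{thm:1}).
\item On a loopy graph, it converges exponentially if $A$ is {\em tree-nonsingular} (Theorem~\ref{thm:2}). This class contains all generalised diagonally dominant matrices, all their row permutations, and almost every matrix whose graph has one loop.
\item Tree nonsingularity is necessary for any local algorithm to converge in the maximum norm uniformly over the finite covers of the graph. When it holds, no local algorithm has a worst-case error on these covers that is smaller than ours by more than a factor depending only on $A$ (Theorems~\ref{thm:2} and~\ref{thm:3}).
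\item A safeguarded version converges for every invertible $A$. It remains exact on acyclic graphs, and it eventually agrees with the plain version if $A$ is tree-nonsingular (Theorem~\ref{thm:4}).
\end{itemize}

For symmetric matrices, Su and Wu \cite{SuWu} gave necessary and sufficient conditions for the convergence of Gaussian BP, and Watanabe \cite{Watanabe} studied its variance fixed points through the unwrapped matrix. Ruozzi and Tatikonda \cite{RT} showed that a symmetric matrix with positive diagonal is generalised diagonally dominant exactly when all its covers are positive definite. This is the closest precedent for Theorem~\ref{thm:3}. Convergence without dominance can be obtained by diagonal loading \cite{JBD}, by damped message passing on tree clusters \cite{DMS}, or by projection and consensus \cite{Morse}. So convergence for all invertible matrices is not new in itself. Our main contribution is the exact class of matrices for which uniform local convergence is possible, together with one solver that attains the optimal rate on the whole class.

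Several of our tools are borrowed. Applying BP to normal or augmented equations is discussed in \cite{Bickson,ZCF}, and our updates are Kalman-type rules of the kind collected in \cite{Loeliger}. Least-squares truncations are known to repair the finite section method on lattices \cite{GRS,Lindner}. The lower bound combines covering arguments \cite{Angluin} with the two-point argument of optimal recovery \cite{MR}. The key new step is Lemma~\ref{lem:stab}: for a tree-nonsingular matrix, the solutions of least Euclidean norm stay bounded in the {\em maximum} norm, even though the tree may grow exponentially.

\section{Problem Formulation and Preliminaries}

\subsection{Problem Formulation}

Let $A=\{a_{ij}\}\in\mathbb{R}^{n\times n}$ be invertible, with rows $a_i^T$, and let $x^{\star}$ be the solution of
\begin{align}
Ax=b. \label{Axb}
\end{align}
Zero diagonal entries are allowed. The {\em induced graph} $\mathcal{G}=\{\mathcal{V},\mathcal{E}\}$ has nodes $1,\ldots,n$ and an undirected edge between $i\ne j$ whenever $a_{ij}\ne0$ or $a_{ji}\ne0$. Components can be treated separately, so we take $\mathcal{G}$ connected and $n\ge2$. We write $\mathcal{N}_i$ for the set of neighbours of $i$, $d$ for the diameter, and $\Delta=\max\{2,\max_i|\mathcal{N}_i|\}$. A {\em loop} is a simple cycle. The {\em girth} is the length of a shortest loop, and is infinite for an acyclic graph.

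As in the BP solver, node $i$ knows $b_i$, $a_{ii}$, and $a_{ij},a_{ji}$ for $j\in\mathcal{N}_i$. It must estimate $x_i^{\star}$ under the three constraints of \cite{CZF}:
\begin{enumerate}
\item[C1:] one exchange with each neighbour per iteration;
\item[C2:] $O(|\mathcal{N}_i|)$ operations per iteration;
\item[C3:] $O(|\mathcal{N}_i|)$ stored numbers.
\end{enumerate}
Arithmetic operations and comparisons are exact.

Our lower bound applies to a wider class. We call an algorithm {\em local} if its estimate at node $i$ in iteration $k$ is a function of the whole matrix and of the entries of $b$ within distance $k$ of $i$. Constraint C1 alone forces this for a deterministic algorithm.

For a finite or infinite matrix $M$, let $\|M\|_{\infty}$ and $\|M\|_1$ be the suprema of its absolute row sums and column sums, and let $|M|$ be its entrywise absolute value. Recall that $\|M\|_2^2\le\|M\|_1\|M\|_{\infty}$.

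The matrix $A$ is {\em generalised diagonally dominant} if $|a_{ii}|w_i>\sum_{j\ne i}|a_{ij}|w_j$ for all $i$ and some positive vector $w$. With $\bar{R}=|I-\mathrm{diag}\{A\}^{-1}A|$, this is equivalent to the walk-summability condition $\rho(\bar{R})<1$, where $\rho$ is the spectral radius \cite{CZF}.

\subsection{Unwrapped Tree and Tree Nonsingularity}

A {\em cover} of $\mathcal{G}$ is a connected graph $\mathcal{G}'$ with a map onto $\mathcal{V}$ that sends the neighbours of each node bijectively to the neighbours of its image. Nodes mapped to $i$ are {\em copies} of $i$. Copying the entries of $A$ to the nodes and edges of $\mathcal{G}'$ gives a matrix $A'$, which we call a cover of $A$.

We use the following standard facts \cite[Sec.~1.3]{Hatcher}. Up to isomorphism, exactly one cover is a tree. This is the {\em unwrapped tree} $\mathcal{T}$, with covering map $\pi$. The group $\Gamma$ of automorphisms of $\mathcal{T}$ that preserve $\pi$ acts freely and transitively on the copies of each node. For any cover $\mathcal{G}'$, the map $\pi$ factors through a covering map $\pi':\mathcal{T}\to\mathcal{G}'$, whose fibres are the orbits of a subgroup of $\Gamma$. We denote the copies of $A,b,x^{\star}$ on $\mathcal{T}$ by $\breve{A},\breve{b},\breve{x}$, so that $\breve{A}\breve{x}=\breve{b}$.

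\begin{defn}
The matrix $A$ is {\em tree-nonsingular} if $z=0$ is the only bounded solution of $\breve{A}z=0$.
\end{defn}

Fix a copy $o$ of node $i$ in $\mathcal{T}$, called the root, and let $B_k$ be the set of nodes within distance $k$ of $o$. The {\em truncated system} is
\begin{align}
(\breve{A}z)_u=\breve{b}_u\quad\forall\,u\in B_k,\qquad z\in\mathbb{R}^{B_{k+1}}. \label{trunc}
\end{align}
It is consistent, since $\breve{x}$ solves it. Let $Z_i(k)$ be the solution space of its homogeneous version, and define
\begin{align}
\epsilon_i(k)=\max\{z_o:\ z\in Z_i(k),\ \|z\|_{\infty}\le1\}. \label{eps}
\end{align}
This number measures how far the truncated system leaves the root value undetermined. It lies in $[0,1]$, is nonincreasing in $k$, and does not depend on the choice of $o$. The next three lemmas are proved in the Appendix.

\begin{lem}\label{lem:dich}
If $A$ is tree-nonsingular, then $\epsilon_i(k)\to0$ for every $i$. Otherwise $\max_i\epsilon_i(k)=1$ for every $k$.
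\end{lem}

\begin{lem}\label{lem:inv}
If $A$ is tree-nonsingular, then all its finite covers are invertible, and there is a matrix $G$ with $G\breve{A}=\breve{A}G=I$ and $\|G\|_1,\|G\|_{\infty}<\infty$.
\end{lem}

\begin{lem}\label{lem:class}
The following matrices are tree-nonsingular:
\begin{itemize}
\item[(a)] every $A$ such that $PA$ is generalised diagonally dominant for some permutation matrix $P$;
\item[(b)] every $A=J-N$ such that $J$ is invertible and $\rho(|J^{-1}||N|)<1$, where $J$ retains the diagonal of $A$ and its entries on an acyclic subgraph of $\mathcal{G}$;
\item[(c)] Lebesgue-almost every $A$ whose induced graph is a given graph with exactly one loop.
\end{itemize}
If $A$ itself is generalised diagonally dominant, then $\epsilon_i(k)\le(\bar{R}^{k+1}\mathbf{1})_i$, where $\mathbf{1}$ is the all-ones vector.
\end{lem}

For a tree-nonsingular $A$, we put
\begin{align}
\alpha&=\max\{\|A\|_1,\|A\|_{\infty}\}, & \kappa&=\alpha g\ge1,\nonumber\\
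g&=\max\{\|G\|_1,\|G\|_{\infty}\}, & \lambda&=1+\frac{1}{2\kappa}. \label{const}
\end{align}
All finite covers of $A$ have the same unwrapped matrix. They therefore share the quantities (\ref{eps}) and (\ref{const}), as well as $\Delta$.

\section{Distributed Solver and Main Results}

\subsection{The Solver}

A message consists of five numbers $(\ell,\mu,\sigma,t,\omega)$. Write $\omega^{+}=1/\omega$ for $\omega\ne0$, and $0^{+}=0$. Suppose node $i$ has received messages $(\ell_v,\mu_v,\sigma_v,t_v,\omega_v)$ from the nodes $v$ of a set $S\subseteq\mathcal{N}_i$. It first forms
\begin{align}
\tilde{a}&=a_{ii}-\sum_{v\in S}a_{iv}a_{vi}\ell_v,\nonumber\\
\tilde{b}&=b_i-\sum_{v\in S}a_{iv}\mu_v,\qquad q=\sum_{v\in S}a_{iv}^2\sigma_v. \label{up1}
\end{align}
Call $v$ {\em pinning} if $\omega_v=0$ and $a_{vi}\ne0$. If $S$ contains no pinning node, node $i$ computes
\begin{align}
s=\Big(1+\sum_{v\in S}a_{vi}^2\omega_v^{+}\Big)^{-1},\quad m=s\sum_{v\in S}a_{vi}t_v\omega_v^{+}. \label{up2}
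\end{align}
Otherwise it takes any pinning $v\in S$ and sets
\begin{align}
s=0,\qquad m=t_v/a_{vi}. \label{up3}
\end{align}
Finally it computes
\begin{align}
\omega&=q+\tilde{a}^2s,\qquad t=\tilde{b}-\tilde{a}m,\qquad \ell=\tilde{a}s\,\omega^{+},\nonumber\\
\mu&=m+\ell t,\qquad\ \sigma=s(1-\tilde{a}\ell). \label{up4}
\end{align}

\begin{algorithm}[h]
\caption{(Minimum-Norm Distributed Solver)}\label{alg1}
\begin{itemize}
\item \textbf{Initialization:} For each $j\in\mathcal{N}_i$, node $i$ evaluates (\ref{up4}) with $\tilde{a}=a_{ii}$, $\tilde{b}=b_i$, $m=0$, $s=1$ and $q=\sum_{v\in\mathcal{N}_i\backslash j}a_{iv}^2$, and sends the result to $j$.
\item \textbf{Main loop:} In iteration $k=1,2,\ldots$, node $i$ uses the messages of the preceding iteration as follows.
\begin{enumerate}
\item It evaluates (\ref{up1})--(\ref{up4}) with $S=\mathcal{N}_i$, and sets $\hat{x}_i(k)=\mu$ and $\hat{\sigma}_i(k)=\sigma$.
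\item For each $j\in\mathcal{N}_i$, it evaluates (\ref{up1})--(\ref{up4}) with $S=\mathcal{N}_i\backslash j$, and sends $(\ell,\mu,\sigma,t,\omega)$ to $j$.
\end{enumerate}
\end{itemize}
\end{algorithm}

By induction, $q,s,\omega,\sigma\ge0$ and $0\le\tilde{a}\ell\le1$, so every step is defined. Constraints C1--C3 hold: node $i$ computes the five sums over $\mathcal{N}_i$ once, subtracts the term of $j$ for each outgoing message, and records at most two pinning neighbours.

\begin{rem}\label{rem:BP}
Suppose the initial $q$ is replaced by $0$. As long as the pivots $\tilde{a}$ are nonzero, we then have $\sigma=0$, $\ell=1/\tilde{a}$ and $\mu=\tilde{b}/\tilde{a}$, and (\ref{up1}) becomes the BP solver of \cite{CZF}. Its estimate is the root value of the solution of (\ref{trunc}) that vanishes outside $B_k$.
\end{rem}

We now state the main results. They are proved in Sections~\ref{sec:tree} and~\ref{sec:loopy}.

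\begin{thm}\label{thm:1}
Let $A$ be invertible. If $\mathcal{G}$ is acyclic with diameter $d$, then Algorithm~\ref{alg1} gives $\hat{\sigma}_i(k)=0$ and
\begin{align*}
\hat{x}_i(k)=x_i^{\star},\qquad\forall\,k\ge d,\ i\in\mathcal{V}.
\end{align*}
On any graph, $\hat{\sigma}_i(k)=0$ holds if and only if $\epsilon_i(k)=0$, and in that case $\hat{x}_i(k)=x_i^{\star}$.
\end{thm}

\begin{thm}\label{thm:2}
Let $A$ be tree-nonsingular. Define
\begin{align*}
h=\Big\lceil\frac{\log(16\kappa^4)}{\log\lambda}\Big\rceil,\ \ C=5\kappa^2\Delta^{h/2},\ \ L=\Big\lceil\frac{\log(2\kappa C)}{\log\lambda}\Big\rceil,
\end{align*}
so that $L=O(\kappa^2\log(2\kappa)\log\Delta)$. Then, for all $b$, $i\in\mathcal{V}$ and $k\ge1$, Algorithm~\ref{alg1} satisfies
\begin{align}
|\hat{x}_i(k)-x_i^{\star}|&\le C\,\epsilon_i(k)\|x^{\star}\|_{\infty}, \label{main1}\\
|\hat{x}_i(k+L)-x_i^{\star}|&\le\epsilon_i(k)\|x^{\star}\|_{\infty}. \label{main2}
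\end{align}
Moreover, for all $k\ge0$,
\begin{align}
\epsilon_i(k)\le2\kappa\lambda^{-k-1}. \label{main3}
\end{align}
The same bounds hold, with the same constants, on every finite cover of $A$.
\end{thm}

We say that an algorithm {\em converges uniformly over covers} if every finite cover of $A$ is invertible and the error in iteration $k$ tends to zero uniformly over all finite covers, all their nodes, and all solutions of maximum norm at most one.

\begin{thm}\label{thm:3}
For every $i$ and $k$, there are a finite cover $A'$, a copy $i'$ of $i$, and a vector $x'$ with $\|x'\|_{\infty}\le1$ that have the following property. Every local algorithm, given $b'=\pm A'x'$, misses the value $\pm x'_{i'}$ in iteration $k$ by at least $\epsilon_i(k)$ for one of the two signs. If the girth of $\mathcal{G}$ exceeds $2k+2$, one can take $A'=A$. Furthermore, the following are equivalent:
\begin{itemize}
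\item[(i)] $A$ is tree-nonsingular;
\item[(ii)] Algorithm~\ref{alg1} converges uniformly over covers;
\item[(iii)] some local algorithm converges uniformly over covers.
\end{itemize}
\end{thm}

Thus, for a tree-nonsingular matrix, any accuracy that some local algorithm guarantees on all covers after $k$ iterations is guaranteed by Algorithm~\ref{alg1} after $k+L$ iterations. The competitor may know the whole matrix and use messages of unlimited size.

\subsection{A Safeguard for Arbitrary Invertible Matrices}

To handle the remaining matrices, we run a diagonally scaled Landweber iteration \cite{Landweber} in the background. Let $D_1=\mathrm{diag}\{\sum_j|a_{ij}|\}$, $D_2=\mathrm{diag}\{\sum_j|a_{ji}|\}$, $\xi(0)=0$ and
\begin{align}
\xi(r+1)=\xi(r)+D_2^{-1}A^TD_1^{-1}(b-A\xi(r)). \label{land}
\end{align}
One step takes two iterations, one for each matrix product. Starting from $\hat{x}(0)=0$ and $M_i(0)=0$, node $i$ also computes
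\begin{align*}
\delta_i(k)&=|b_i-a_i^T\hat{x}(k-1)|+|\hat{x}_i(k)-\hat{x}_i(k-1)|,\\
M_i(k)&=\max\Big\{k^2\delta_i(k),\ \max_{j\in\mathcal{N}_i\cup\{i\}}M_j(k-1)\Big\}.
\end{align*}
It outputs
\begin{align*}
\check{x}_i(k)=\begin{cases}\hat{x}_i(k)&\text{if }\hat{\sigma}_i(k)=0\text{ or }M_i(k)\le k,\\ \xi_i(\lfloor k/2\rfloor)&\text{otherwise.}\end{cases}
\end{align*}
This adds three scalars to each message and preserves C1--C3.

\begin{thm}\label{thm:4}
For every invertible $A$ and every $b$, we have $\check{x}(k)\to x^{\star}$. If $\mathcal{G}$ is acyclic, then $\check{x}(k)=x^{\star}$ for $k\ge d$. If $A$ is tree-nonsingular, then $\check{x}(k)=\hat{x}(k)$ for $k\ge K\|x^{\star}\|_{\infty}$, where $K$ depends only on $\alpha$, $\kappa$ and $\Delta$.
\end{thm}

\section{Convergence Analysis for Acyclic Graphs}\label{sec:tree}

We first identify what Algorithm~\ref{alg1} computes on a tree. We work on $\mathcal{T}$, so that the result also serves for loopy graphs.

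For $s>0$, write $[x]_s=x^2/s$. Let $[x]_0$ be $0$ if $x=0$ and $+\infty$ otherwise. A minimum over the empty set is $+\infty$.

\begin{lem}\label{lem:id}
For $\sigma_v\ge0$ and real $c_v,c$, we have
\begin{align}
\min\Big\{\sum_v[y_v]_{\sigma_v}:\ \sum_vc_vy_v=c\Big\}=[c]_{\sum_vc_v^2\sigma_v}. \label{id1}
\end{align}
If $s,q\ge0$ and (\ref{up4}) holds, then for all real $x,c$,
\begin{align}
[x-m]_s+[\tilde{a}x+c-\tilde{b}]_q=[t-c]_{\omega}+[x-\mu+\ell c]_{\sigma}. \label{id2}
\end{align}
\end{lem}

\begin{IEEEproof}
In (\ref{id1}), a finite value requires $y_v=0$ whenever $\sigma_v=0$. If $\sum_vc_v^2\sigma_v=0$, this forces $c=0$, and then $y=0$ is optimal. Otherwise the Cauchy--Schwarz inequality gives the lower bound, with equality for $y_v$ proportional to $c_v\sigma_v$.

With $X=x-m$ and $r=t-c$, identity (\ref{id2}) reads
\begin{align*}
[X]_s+[\tilde{a}X-r]_q=[r]_{\omega}+[X-\ell r]_{\sigma}.
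\end{align*}
If $s,q>0$, then $\sigma=sq/\omega$, and this is completion of the square. In the other cases, $(\omega,\ell,\sigma)$ equals $(q,0,0)$ if $s=0$; $(\tilde{a}^2s,1/\tilde{a},0)$ if $s>0$, $q=0$ and $\tilde{a}\ne0$; and $(0,0,s)$ if $s>0$ and $q=\tilde{a}=0$. The identity follows by substitution.
\end{IEEEproof}

\begin{lem}\label{lem:minnorm}
Let $A$ be invertible, let $k\ge1$, and let $\hat{z}$ be the solution of (\ref{trunc}) with least Euclidean norm. Then $\hat{x}_i(k)=\hat{z}_o$. Also, $\hat{\sigma}_i(k)=0$ if and only if all solutions of (\ref{trunc}) have the same root value.
\end{lem}

\begin{IEEEproof}
Set $F^{-1}_{v\to i}(x_v,x_i)=x_v^2$, where the superscript is an iteration index. For $k\ge0$, define
\begin{align}
F^k_{i\to j}(x_i,x_j)=x_i^2+\min\sum_{v\in S}F^{k-1}_{v\to i}(x_v,x_i). \label{DP}
\end{align}
Here $S=\mathcal{N}_i\backslash j$, and the minimum is over $(x_v)_{v\in S}$ subject to $a_i^Tx=b_i$. Define $F_i^k(x_i)$ in the same way with $S=\mathcal{N}_i$.

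The subtrees below different children of a node interact only through that node's variable and equation. Hence (\ref{DP}) is dynamic programming on $B_{k+1}$, and $F_i^k(x_i)$ is the minimum of $\|z\|_2^2$ over the solutions of (\ref{trunc}) with $z_o=x_i$. All these functions are finite at the entries of $x^{\star}$.

We claim that the message sent from $i$ to $j$ in iteration $k$ satisfies
\begin{align}
F^k_{i\to j}=[t-a_{ij}x_j]_{\omega}+[x_i-\mu+\ell a_{ij}x_j]_{\sigma}+\mathrm{const}, \label{form1}
\end{align}
with a finite constant. By (\ref{id2}), it suffices to prove
\begin{align}
F^k_{i\to j}=[x_i-m]_s+[\tilde{a}x_i+a_{ij}x_j-\tilde{b}]_q+\mathrm{const}. \label{form2}
\end{align}
For $k=0$, this follows from (\ref{id1}) and the initialization.

Let $k\ge1$ and assume (\ref{form1}) for $k-1$. Substitute $y_v=x_v-\mu_v+\ell_va_{vi}x_i$ in (\ref{DP}). By (\ref{up1}), the constraint becomes
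\begin{align*}
\sum_{v\in S}a_{iv}y_v=\tilde{b}-\tilde{a}x_i-a_{ij}x_j.
\end{align*}
By (\ref{id1}), $F^k_{i\to j}$ therefore equals, up to a constant,
\begin{align*}
x_i^2+\sum_{v\in S}[t_v-a_{vi}x_i]_{\omega_v}+[\tilde{a}x_i+a_{ij}x_j-\tilde{b}]_q.
\end{align*}
Finiteness at $x^{\star}$ shows that $t_v=a_{vi}x_i^{\star}$ whenever $\omega_v=0$. So a term with $\omega_v=a_{vi}=0$ vanishes, and every pinning node imposes the same constraint $x_i=t_v/a_{vi}=x_i^{\star}$. If there is a pinning node, this gives (\ref{form2}) with (\ref{up3}). If there is none, completing the square gives (\ref{form2}) with (\ref{up2}). The claim follows.

The same calculation with $S=\mathcal{N}_i$, and without the term $a_{ij}x_j$, gives
\begin{align*}
F_i^k(x_i)=[x_i-\hat{x}_i(k)]_{\hat{\sigma}_i(k)}+\mathrm{const}.
\end{align*}
This function has the unique minimiser $\hat{x}_i(k)$. It is finite at only one point exactly when $\hat{\sigma}_i(k)=0$.
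\end{IEEEproof}

We can now prove Theorem~\ref{thm:1}.

\begin{IEEEproof}
The solution set of (\ref{trunc}) is the restriction of $\breve{x}$ plus $Z_i(k)$. Its elements share a root value exactly when $\epsilon_i(k)=0$, and that value is then $x_i^{\star}$. Lemma~\ref{lem:minnorm} gives the last assertion of the theorem. If $\mathcal{G}$ is acyclic and $k\ge d$, then $\mathcal{T}=\mathcal{G}$ and $B_k=\mathcal{V}$. So (\ref{trunc}) is the invertible system (\ref{Axb}), and $\epsilon_i(k)=0$.
\end{IEEEproof}

\section{Convergence Analysis for Loopy Graphs}\label{sec:loopy}

The error $\hat{z}-\breve{x}$ on $B_{k+1}$ belongs to $Z_i(k)$. By (\ref{eps}), its root value is at most $\epsilon_i(k)$ times its maximum norm in modulus. The main task is thus to bound $\|\hat{z}\|_{\infty}$ independently of $k$.

\subsection{Stability in the Maximum Norm}

In this subsection $A$ is tree-nonsingular. We start with a decay estimate, using the exponential weights of Combes and Thomas \cite{CT}.

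\begin{lem}\label{lem:decay}
For every node $u$ of $\mathcal{T}$,
\begin{align*}
\sum_w|G_{uw}|\lambda^{\dist(u,w)}\le2g,
\end{align*}
and the same holds for $G^T$.
\end{lem}

\begin{IEEEproof}
Fix an integer $r\ge0$, and let $W$ be diagonal with entries $W_{ww}=\lambda^{\min\{\dist(u,w),r\}}$. The entries at adjacent nodes have ratio in $[1/\lambda,\lambda]$, so
\begin{align*}
\|W^{-1}\breve{A}W-\breve{A}\|_{\infty}\le\alpha(\lambda-1)=\frac{1}{2g}.
\end{align*}
By the Neumann series, the inverse $W^{-1}GW$ of $W^{-1}\breve{A}W$ has $\|W^{-1}GW\|_{\infty}\le2g$. Take row $u$ and let $r\to\infty$. The argument applies equally to $\breve{A}^T$ and $G^T$.
\end{IEEEproof}

The next proof uses this decay in the interior of $B_k$ and a Euclidean estimate near its boundary. The two estimates combine because the boundary layer splits into subtrees of bounded size, each attached to the interior by one edge.

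\begin{lem}\label{lem:stab}
For every root and every $k$, the minimum-norm solution of (\ref{trunc}) satisfies
\begin{align*}
\|\hat{z}\|_{\infty}\le4\kappa^2\Delta^{h/2}\|x^{\star}\|_{\infty}.
\end{align*}
\end{lem}

\begin{IEEEproof}
Let $H=\breve{A}\breve{A}^T$. This matrix is symmetric, satisfies $\|H\|_{\infty}\le\alpha^2$, and has $H_{uw}=0$ when $\dist(u,w)>2$. Its inverse is $G^TG$, so $\|H^{-1}\|_{\infty}\le g^2$. Lemma~\ref{lem:decay} and the triangle inequality for distances give
\begin{align}
\sum_w|(H^{-1})_{uw}|\lambda^{\dist(u,w)}\le4g^2. \label{Hdecay}
\end{align}
A finitely supported vector $y$ satisfies $y=G^T\breve{A}^Ty$. Hence $y^THy=\|\breve{A}^Ty\|_2^2\ge g^{-2}\|y\|_2^2$. So the principal submatrix $H_U$ on any finite set $U$ is invertible, and
\begin{align}
\|H_U^{-1}\|_2\le g^2. \label{coerc}
\end{align}

The minimum-norm solution lies in the row space of (\ref{trunc}). Thus $\hat{z}=\breve{A}^Ty$, where $y$ is supported on $B_k$ and
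\begin{align}
(Hy)_u=\breve{b}_u,\qquad\forall\,u\in B_k. \label{Hy}
\end{align}
Put $Y=\|y\|_{\infty}$ and $\beta=\|b\|_{\infty}\le\alpha\|x^{\star}\|_{\infty}$. Since $\|\hat{z}\|_{\infty}\le\alpha Y$, it suffices to prove
\begin{align}
Y\le4g^2\Delta^{h/2}\beta. \label{Ybound}
\end{align}
If $k\le h$, then $|B_k|\le2\Delta^h$, and (\ref{Ybound}) follows from (\ref{coerc}) with $U=B_k$. Assume from now on that $k>h$.

{\em Interior nodes.} Let $u\in B_{k-h}$. Every $w\notin B_k$ has $\dist(u,w)>h$ and $|(Hy)_w|\le\alpha^2Y$. From $y=H^{-1}(Hy)$, (\ref{Hdecay}) and (\ref{Hy}), we get
\begin{align}
|y_u|\le g^2\beta+4\kappa^2\lambda^{-h}Y\le g^2\beta+\frac{Y}{4\kappa^2}=:Y_0, \label{inner}
\end{align}
because $\lambda^h\ge16\kappa^4$.

{\em Boundary layer.} Let $u$ be at distance exactly $k-h$ from the root, and let $p$ be its parent. Let $U$ consist of $u$ and its descendants in $B_k$, so that $|U|\le2\Delta^h$. By (\ref{Hy}),
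\begin{align*}
H_Uy_U=\breve{b}_U-f,\qquad f_v=\sum_{w\notin U}H_{vw}y_w.
\end{align*}
A nonzero term of $f_v$ has $w\in B_k\backslash U$ and $\dist(v,w)\le2$. The path from $v$ to such a $w$ crosses the edge $(u,p)$. So either $v=u$ and $\dist(w,p)\le1$, or $v$ is a child of $u$ and $w=p$. In both cases $w\in B_{k-h}$, so $|y_w|\le Y_0$. Terms of the first kind come from row $u$ of $H$, and terms of the second kind from column $p$. Therefore $\|f\|_2\le\|f\|_1\le2\alpha^2Y_0$. Now (\ref{coerc}) gives
\begin{align}
\|y_U\|_{\infty}&\le g^2\big(\sqrt{2\Delta^h}\,\beta+2\alpha^2Y_0\big)\nonumber\\
&=g^2\beta\big(\sqrt{2\Delta^h}+2\kappa^2\big)+\frac{Y}{2}. \label{outer}
\end{align}

Every node of $B_k$ lies in $B_{k-h}$ or in one of the sets $U$, and $Y_0$ is at most the right-hand side of (\ref{outer}). So $Y$ itself is at most that right-hand side, which gives
\begin{align*}
Y\le2g^2\beta\big(\sqrt{2\Delta^h}+2\kappa^2\big).
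\end{align*}
Finally, $\Delta^h\ge\lambda^h\ge16\kappa^4$ yields $2\kappa^2\le\Delta^{h/2}/2$, and (\ref{Ybound}) follows.
\end{IEEEproof}

We can now prove Theorem~\ref{thm:2}.

\begin{IEEEproof}
The vector $e=\hat{z}-\breve{x}$ on $B_{k+1}$ lies in $Z_i(k)$. By Lemma~\ref{lem:stab}, $\|e\|_{\infty}\le C\|x^{\star}\|_{\infty}$. By Lemma~\ref{lem:minnorm}, $e_o=\hat{x}_i(k)-x_i^{\star}$. So (\ref{eps}) gives (\ref{main1}).

Next, take $z\in Z_i(k)$ with $\|z\|_{\infty}\le1$ and extend it by zero. Then $\breve{A}z$ vanishes on $B_k$ and is bounded by $\alpha$. Lemma~\ref{lem:decay} gives
\begin{align*}
|z_o|=|(G\breve{A}z)_o|\le\alpha\sum_{w\notin B_k}|G_{ow}|\le2\kappa\lambda^{-k-1},
\end{align*}
which is (\ref{main3}).

Now take $z\in Z_i(k+L)$ with $\|z\|_{\infty}\le1$. For $u\in B_{k+1}$, the ball of radius $L-1$ about $u$ lies in $B_{k+L}$. Applying (\ref{main3}) with root $u$ gives $|z_u|\le2\kappa\lambda^{-L}\le1/C$. The restriction of $z$ to $B_{k+1}$ lies in $Z_i(k)$, so $\epsilon_i(k+L)\le\epsilon_i(k)/C$. Thus (\ref{main1}) implies (\ref{main2}). The order of $L$ follows from $\log\lambda\ge1/(3\kappa)$.

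A finite cover is invertible by Lemma~\ref{lem:inv} and has the same unwrapped matrix. The whole argument therefore applies to it with the same constants.
\end{IEEEproof}

\subsection{The Lower Bound}

We next prove Theorem~\ref{thm:3}.

\begin{IEEEproof}
Let $\mathcal{G}'$ be any finite cover of girth greater than $2k+2$. One exists by Lemma~\ref{lem:girth} in the Appendix. The map $\pi'$ is injective on $B_{k+1}$. Otherwise a path of length at most $2k+2$ would project to a closed non-backtracking walk, and such a walk contains a loop.

Let $z$ attain the maximum in (\ref{eps}). Put $i'=\pi'(o)$, set $x'_{\pi'(u)}=z_u$ for $u\in B_{k+1}$, and set $x'=0$ elsewhere. The nodes within distance $k$ of $i'$ are the images of $B_k$, and $A'x'$ vanishes on them. A local algorithm therefore returns the same estimate at $i'$ for $b'=A'x'$ and for $b'=-A'x'$. The two target values are $\pm\epsilon_i(k)$, so one of the errors is at least $\epsilon_i(k)$.

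Statement (i) implies (ii) by Lemma~\ref{lem:inv} and Theorem~\ref{thm:2}, and (ii) implies (iii). If (iii) holds, the bound just proved shows that $\max_i\epsilon_i(k)\to0$. Lemma~\ref{lem:dich} then gives (i).
\end{IEEEproof}

\begin{rem}\label{rem:gdd}
For generalised diagonally dominant matrices, we claim no speed-up over the BP solver. By Remark~\ref{rem:BP}, its error $e$ on the tree lies in $Z_i(k)$ and equals $-\breve{x}$ outside $B_k$. By dominance, a nonzero maximum of $|e_u|/w_{\pi(u)}$ cannot occur in $B_k$. So the BP solver satisfies (\ref{main1}) with the constant $\max_jw_j/\min_jw_j$. Both solvers thus have the optimal rate over covers on this class, and Algorithm~\ref{alg1} retains it for all tree-nonsingular matrices.
\end{rem}

\subsection{The Safeguarded Solver}

It remains to prove Theorem~\ref{thm:4}.

\begin{IEEEproof}
The matrix $Q=D_1^{-1/2}AD_2^{-1/2}$ is invertible. The Cauchy--Schwarz inequality gives $|x^TAy|^2\le(x^TD_1x)(y^TD_2y)$, so $\|Q\|_2\le1$. One step of (\ref{land}) multiplies $D_2^{1/2}(\xi-x^{\star})$ by $I-Q^TQ$, whose eigenvalues lie in $[0,1)$. Hence $\xi(r)\to x^{\star}$.

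If $\hat{\sigma}_i(k)=0$, the output is exact by Theorem~\ref{thm:1}. This also settles the acyclic case.

Suppose that $k>d$ and $M_i(k)\le k$, and put $\eta=k/(k-d)^2$. By construction, $M_i(k)\ge r^2\delta_j(r)$ whenever $1\le r\le k-\dist(i,j)$. So $\delta_j(k-d)\le\eta$ for all $j$, which gives
\begin{align*}
\|\hat{x}(k-d-1)-x^{\star}\|_{\infty}\le\|A^{-1}\|_{\infty}\eta.
\end{align*}
Also $\delta_i(r)\le\eta$ for $k-d\le r\le k$. Summing these increments,
\begin{align*}
|\hat{x}_i(k)-x_i^{\star}|\le(\|A^{-1}\|_{\infty}+d+1)\frac{k}{(k-d)^2}.
\end{align*}
The error bound tends to zero in every case of the output rule, so $\check{x}(k)\to x^{\star}$.

If $A$ is tree-nonsingular, then (\ref{main1}), (\ref{main3}) and $\hat{x}(0)=0$ give $\delta_j(r)\le2\kappa C(\alpha+2)\lambda^{-r}\|x^{\star}\|_{\infty}$ for all $j$ and $r\ge1$. Hence $M_i(k)\le K\|x^{\star}\|_{\infty}$ with $K=2\kappa C(\alpha+2)\max_{r\ge1}r^2\lambda^{-r}$. This proves the last assertion.
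\end{IEEEproof}

\section{Examples}\label{sec:ex}

The following examples are worked out analytically.

\subsection{Example 1: Acyclic Graph}

Consider a path with three nodes and
\begin{align*}
A=\begin{bmatrix}1&1&0\\1&1&1\\0&1&1\end{bmatrix},\qquad\det A=-1.
\end{align*}
In iteration 1, the BP solver sends the pivot $0$ from node 2 to node 3. It divides by this pivot in iteration 2. In Algorithm~\ref{alg1}, the same message has $\omega=0$ and $t=b_2-b_1$. Node 2 is thus pinning for node 3, which obtains $\hat{x}_3(2)=b_2-b_1=x_3^{\star}$.

\subsection{Example 2: Loopy Graph}

On a ring with $n\ge3$ nodes, take the equations
\begin{align}
-4x_{i-1}+4x_i-x_{i+1}=b_i. \label{ring}
\end{align}
The unwrapped tree is $\mathbb{Z}$, and the homogeneous solutions are $z_u=(c_0+c_1u)2^u$. Only the zero solution is bounded, so $A$ is tree-nonsingular. Since $z_0=(k+1)2^{-k}z_k-k2^{-k-1}z_{k+1}$, we have
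\begin{align*}
\epsilon_i(k)\le(3k+2)2^{-k-1}.
\end{align*}
The error of Algorithm~\ref{alg1} is therefore $O(k2^{-k})\|x^{\star}\|_{\infty}$, uniformly in $n$.

The BP solver is well defined here: its message pivots are $2(k+2)/(k+1)$ and its root pivots are $4/(k+1)$. For $x^{\star}=\mathbf{1}$, its error on the tree is the homogeneous solution with value $-1$ at $u=\pm(k+1)$. Its error at the root is thus $-(2^k+2^{-k-2})$, which diverges. The Jacobi iteration matrix has the eigenvalue $5/4$, so that method fails too.

\subsection{Example 3: Large Loopy Graph}

Let $J$ be the matrix of (\ref{ring}). Let $A=J-N$, where $N$ is supported on an arbitrary set of chords of the ring and $\|N\|_1,\|N\|_{\infty}\le1/2$. The ring unwraps into disjoint two-sided infinite paths that contain all nodes of $\mathcal{T}$. On each path, $J$ acts as $-4T^{-1}(I-T/2)^2$, where $T$ is the shift. So $\|\breve{J}z\|_{\infty}\ge\|z\|_{\infty}$, and hence $\|\breve{A}z\|_{\infty}\ge\|z\|_{\infty}/2$, for bounded $z$. The same holds for the transpose. Thus $A$ is tree-nonsingular with $\kappa\le19$. For bounded $\Delta$, Theorem~\ref{thm:2} gives an exponential error bound that is independent of $n$ and of the number of loops.

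No row permutation makes $A$ generalised diagonally dominant. Otherwise every complex matrix with the same entrywise moduli would be nonsingular. But in each row, the lengths $4$, $4$ and $1+\sum_j|N_{ij}|$ form a triangle, so phases can be chosen to make every row sum zero.

\section{Conclusion}

Replacing the zero boundary condition of the BP solver by a minimum-norm condition removes the dominance assumption on acyclic graphs. On loopy graphs it weakens the assumption to tree nonsingularity. For convergence in the maximum norm uniformly over covers, neither this condition nor the resulting rate can be improved by any local algorithm.

The results have three limits. Firstly, optimality refers to covers, and an algorithm that exploits the short loops of one particular graph may be faster on it. Secondly, our constant $C$ is exponential in $\kappa\log(2\kappa)$, although the delay $L$ is polynomial. Since $\kappa$ involves the column sums of $G$, it may also grow with $n$ in a family that is dominant only by rows. Thirdly, we have not analysed rounding errors, which matter when some $\omega$ is close to zero. Better constants and a finite-precision analysis are natural next steps.

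\section*{Appendix: Tree Nonsingularity Properties}

We first recall a standard construction.

\begin{lem}\label{lem:girth}
The graph $\mathcal{G}$ has finite covers of arbitrarily large girth.
\end{lem}

\begin{IEEEproof}
If $\mathcal{G}$ is acyclic, take $\mathcal{G}$ itself. Otherwise take the nodes $(i,c)$ with $c\in\{0,1\}^{\mathcal{E}}$. For each edge $e$ with ends $i$ and $j$, join $(i,c)$ to $(j,c')$, where $c'$ is $c$ with coordinate $e$ flipped. Any component of this graph is a finite cover. A loop in it projects to a closed non-backtracking walk that uses every edge an even number of times. The edges used contain a loop of $\mathcal{G}$, so the girth at least doubles. Now iterate.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:dich}]
Suppose $\breve{A}z=0$ and $\|z\|_{\infty}=1$. Restricting $\pm z$ to a ball about any node $o$ gives $\epsilon_{\pi(o)}(k)\ge|z_o|$. Hence $\max_i\epsilon_i(k)=1$ for every $k$.

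Conversely, suppose $\epsilon_i(k)\to c>0$ for some $i$. Extend the maximisers in (\ref{eps}) by zero and take a pointwise convergent subsequence. Each equation has finitely many terms, so the limit $z$ is bounded and satisfies $\breve{A}z=0$ and $z_o=c$. So $A$ is not tree-nonsingular.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:inv}]
A null vector of a finite cover lifts to a bounded null vector of $\breve{A}$. Hence all finite covers are invertible.

Call a matrix $M$ on $\mathcal{T}$ {\em invariant} if $M_{\gamma u,\gamma w}=M_{uw}$ for all $\gamma\in\Gamma$. For such a matrix,
\begin{align*}
\sum_{\gamma\in\Gamma}|M_{\gamma o,w}|=\sum_{\gamma\in\Gamma}|M_{o,\gamma^{-1}w}|\le\|M\|_{\infty}.
\end{align*}
Summing over one copy $o$ of each node gives $\|M\|_1\le n\|M\|_{\infty}$.

By Lemma~\ref{lem:dich}, there is a $k$ with $\max_i\epsilon_i(k)<1$. For each $i$, fix a copy $o$ and let $e_o$ be its unit vector. Linear programming duality applied to (\ref{eps}) gives a vector $y$, supported on $B_k$, with $\|e_o-\breve{A}^Ty\|_1=\epsilon_i(k)$. Let $X$ be the invariant matrix whose row $o$ is $y^T$, for each of these $n$ roots. It is well defined because $\Gamma$ acts freely and transitively on the copies of each node. Then $\|I-X\breve{A}\|_{\infty}<1$, so
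\begin{align*}
G=\sum_{r\ge0}(I-X\breve{A})^rX
\end{align*}
is invariant, has finite norms $\|G\|_{\infty}$ and $\|G\|_1$, and satisfies $G\breve{A}=I$.

It remains to show that $E=I-\breve{A}G$ is zero. This is an instance of Kaplansky's direct finiteness \cite{Kaplansky}, and it has a short proof here. Take a finite cover $\mathcal{G}'$. The vectors that are constant on the fibres of $\pi'$ form a finite-dimensional space. Both $G$ and $\breve{A}$ preserve this space, by invariance. On it, $G\breve{A}=I$ implies $E=0$. Applying $E$ to the indicator of the fibre of a node $w$ gives, for every $u$,
\begin{align*}
E_{uw}=-\sum_{w'\ne w,\ \pi'(w')=\pi'(w)}E_{uw'}.
\end{align*}
The distance from $w$ to each $w'$ in this sum is at least the girth of $\mathcal{G}'$. Row $u$ of $E$ is absolutely summable, so Lemma~\ref{lem:girth} makes the sum arbitrarily small. Hence $E=0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:class}]
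Let $z$ be a bounded null vector of $\breve{A}$, and let $\nu_j$ be the supremum of $|z_u|$ over the copies $u$ of $j$.

(a) There are a permutation $\tau$ and a vector $w>0$ with
\begin{align*}
|a_{i\tau(i)}|w_{\tau(i)}>\sum_{j\ne\tau(i)}|a_{ij}|w_j,\qquad\forall\,i.
\end{align*}
Each copy of $\tau(i)$ equals or neighbours a copy of $i$. The equation at that copy gives $|a_{i\tau(i)}|\nu_{\tau(i)}\le\sum_{j\ne\tau(i)}|a_{ij}|\nu_j$. Choose $i$ so that $j=\tau(i)$ maximises $\nu_j/w_j$. The two inequalities then force $\nu=0$.

(b) Each component of the acyclic subgraph, including isolated nodes, lifts to disjoint isomorphic copies in $\mathcal{T}$. Solving $\breve{J}z=\breve{N}z$ on each copy gives $\nu\le|J^{-1}||N|\nu$. Iterating this inequality yields $\nu=0$.

(c) Fix an edge $(i,j)$ of the loop. Form $A(\zeta)$ by multiplying $a_{ij}$ by $\zeta$ and $a_{ji}$ by $\zeta^{-1}$. The tree $\mathcal{T}$ has node set $\mathcal{V}\times\mathbb{Z}$, and $\breve{A}$ is the two-sided block Toeplitz matrix with symbol $A(\zeta)$. We have
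\begin{align*}
\det A(\zeta)=c_0+c_{+}\zeta+c_{-}\zeta^{-1},
\end{align*}
where the coefficients are real polynomials in the entries of $A$. On the unit circle, the imaginary part is $(c_{+}-c_{-})\,\mathrm{Im}\,\zeta$. So the determinant has no zero there if $c_{+}-c_{-}$, $\det A(1)$ and $\det A(-1)$ are all nonzero. In that case $A(\zeta)^{-1}$ has exponentially decaying Laurent coefficients. These define a left inverse of $\breve{A}$ on bounded vectors, so $z=0$.

None of the three polynomials vanishes identically. For the last two, evaluate at $I$. For the first, add to $I$ unit entries along one orientation of the loop. The exceptional set therefore has measure zero.

Finally, let $A$ be generalised diagonally dominant, and take $z\in Z_i(k)$ with $\|z\|_{\infty}\le1$. Induction on $r=0,\ldots,k+1$, using the equation at $u$, gives $|z_u|\le(\bar{R}^r\mathbf{1})_{\pi(u)}$ for $u\in B_{k+1-r}$. The case $r=k+1$ is the stated bound.
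\end{IEEEproof}

\end{document}
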